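\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the complexity of local search with arbitrary neighborhoods\\ in quadratic binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every instance-independent neighborhood of size $D$ on $\{0,1\}^n$, there is a quadratic function on which every descending local search needs $(2^n/D)^{\Omega(1)}/n$ iterations to reach even a $1$-flip local minimum. For $k$-flip local minima we determine the optimal trade-off: the best neighborhood of size $D$ needs $\sqrt{2^n/D}$ iterations in the worst case, up to a factor $2^{O(n/k)+o(n)}$.
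\end{abstract}

\section{Introduction}
This paper asks whether any choice of neighborhood makes local search fast for the problem
\begin{equation}\label{eq:qubo}
\min_{\vx\in\{0,1\}^n} f(\vx),
\end{equation}
where $f$ is a quadratic polynomial with integer coefficients and $n\ge2$. By a \emph{neighborhood} we mean an arbitrary map $N$ that assigns a set $N(\vx)\subseteq\{0,1\}^n$ to each binary vector. It need not be symmetric or efficiently computable, but it does not depend on $f$. Its \emph{size} is $\max_\vx|N(\vx)|$. An \emph{$N$-descent} is a sequence $\vx^0,\vx^1,\dots$ with $\vx^{i+1}\in N(\vx^i)$ and $f(\vx^{i+1})<f(\vx^i)$. A vector is a \emph{$k$-flip local minimum} if no vector within Hamming distance $k$ has a smaller value. If $N$ contains the $k$-flip neighborhood, local search with $N$ can stop only at such a vector. A lower bound on the length of all $N$-descents to $k$-flip local minima therefore applies to every pivoting rule.

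For the $1$-flip neighborhood, finding a local minimum of \eqref{eq:qubo} is complete for the class PLS of \cite{JPY}, and there are instances and initial vectors from which all descents are exponentially long \cite{SY}. Papp \cite{Papp} gave a short explicit example that needs $\Theta(2^{n/4})$ iterations. By repeating each variable $k$ times, he obtained one that needs $\Theta(2^{n/(4k)})$ iterations with the $k$-flip neighborhood. Other constructions make the instances sparse: see \cite{MT,MS} for maximum cut with degree four, \cite{HHH} for quadratic functions whose interaction graph has degree three, and \cite{KV} for cubic functions of pathwidth three.

Each of these examples is built against one particular neighborhood. Papp's instances, for example, are solved in a single iteration once we add the move that complements all variables. In practice, too, a common remedy for slow local search is a different or much larger neighborhood \cite{AEOP}. The earlier results we know that cover all instance-independent neighborhoods concern the quality of the local optima, rather than the time needed to reach one \cite{SWB,AJ}. Long paths and query lower bounds are known for unrestricted objective functions, on the cube \cite{Aldous,HGD} and on general graphs \cite{BCR}. There, however, function values can be assigned point by point, whereas a quadratic function has only $O(n^2)$ coefficients with which to defeat a neighborhood that may have exponentially many unrelated moves.

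We show that no neighborhood helps, unless it contains nearly all vectors. In Section~\ref{sec:one} we construct, for every neighborhood of size $D$, an instance on which every descent to a $1$-flip local minimum has at least
\[ (2^n/D)^c/n \]
steps, where $c>0$ is an absolute constant. Thus every neighborhood of size $2^{(1-\varepsilon)n}$ needs $2^{\Omega(\varepsilon n)}$ iterations, and a polynomial bound requires $D\geq 2^n/n^{O(1)}$. In Section~\ref{sec:k} we prove the lower bound
\[ \sqrt{2^n/D}\cdot 2^{-O(n/k+\sqrt{n\log n})} \]
for reaching a $k$-flip local minimum, even when $f$ is the square of an affine function. In Section~\ref{sec:upper} we show that the square root cannot be improved: after adding $D$ suitable neighbors to each vector, steepest descent stops within $O(n^3\sqrt{2^n/D})$ iterations on every quadratic function.

The lower bounds cover methods that inspect $f$ and choose among many neighborhoods in each iteration, since we may take $N$ to be their union. In particular, they cover bit flips in any recoding of the cube, and exact optimization over adaptively chosen sets of at most $n/2-\lambda$ variables, for which the first bound is $e^{2c\lambda^2/n}/n$. They do not cover methods such as Kernighan--Lin search, whose moves depend on $f$ and can lead anywhere. Some restriction of this kind is to be expected: if $\mathrm{P}=\mathrm{NP}$, a polynomial-time rule can move directly to a global minimum.

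Throughout, $1\le D\le 2^n$, logarithms are binary, and all implied constants are absolute.

\section{The construction for 1-flip local minima}\label{sec:one}

The instance is an $m$-bit counter whose state is spread over all $n$ variables. Only $2^{O(m)}$ vectors are as good as the initial one, and two of them with substantially different counter values are at distance close to $n/2$. After a random symmetry of the cube, a given neighborhood is unlikely to connect any such pair. The main difficulty is to run the counter by improving single flips while keeping almost all variables, including the auxiliary ones, unbiased. Simulating circuits by quadratic functions, and driving them with a clock, are ideas from \cite{SY,Orponen}. The random code below takes the place of the repetition code in \cite{Papp}.

Let $\varepsilon_0>0$ be a sufficiently small constant, let $m$ be an integer with $4\log n\le m\le\varepsilon_0n$, and put
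\[ J=4\big\lceil\sqrt{n/m}\,\big\rceil,\qquad w=2000m. \]
Then $8\le J\le n$, and both $Jm$ and $n/J$ are $O(\sqrt{mn})$.

\paragraph{The circuit.}
We arrange $s$ majority gates in a ring and number them modulo $s$. Each gate has three input wires. A wire $a$ enters a gate $h(a)$ and carries either a constant or the possibly negated output of a gate $t(a)$. Its \emph{arc} is the cyclic interval $I_a=\{t(a),t(a)+1,\dots,h(a)\}$, and $I_a=\emptyset$ for a constant wire.

The ring is divided into $J$ consecutive \emph{segments} of equal length, numbered modulo $J$, with segment $0$ beginning at gate $0$. A segment consists of a \emph{header} followed by \emph{layers} $1,\dots,L$ of $w$ gates each. The first $m$ gates of the header form the \emph{register}. The rest of the header is an ordinary circuit, listed in topological order. From the number $u$ in the register, it computes $u+1 \bmod 2^m$ and a vector $\mathbf c(u)\in\{0,1\}^w$ such that
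\begin{equation}\label{eq:code}
w/4\le\dist(\mathbf c(u),\mathbf c(u'))\le 3w/4\qquad\text{for all }u\ne u'.
\end{equation}
The gates that output $\mathbf c(u)$ are called layer $0$. The three wires of each register gate come, without negation, from the gate that outputs the corresponding bit of $u+1$ in the previous segment. For $i\ge1$, the wires entering layer $i$ come from layer $i-1$ of the same segment. They will be chosen in Lemma~\ref{lem:dist}.

A header with $O(m)$ gates exists. By Spielman's theorem \cite{Spielman}, there is an integer $A$ such that for every $m$, some Boolean circuit of fan-in two, with $m$ inputs and at most $Am$ gates and outputs, maps distinct inputs to vectors at distance at least $m/A$. Pad the output with zeros to length $2Am$, so that the relative distances lie in $[1/(2A^2),1/2]$. The parity of a sufficiently large constant number of independent random output positions then separates any two given inputs with probability in $[0.4,0.5]$. By Hoeffding's inequality and a union bound over the pairs of inputs, some choice of $w$ such parities satisfies \eqref{eq:code}. Finally, every gate of fan-in two can be built from $O(1)$ majority gates with constants and negations.

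We take $L$ as large as possible subject to $16s+1\le n$. This is possible if $\varepsilon_0$ is small, and it gives $n-16s=O(Jw)$.

\paragraph{The variables.}
Each gate $g$ has four variables $z_g,z'_g,p_g,q_g$, and each wire $a$ has four variables $r_a,v_a,p_a,q_a$. We count the variables of a wire as belonging to the gate it enters, so a gate has $16$ in all. There is one more variable $\mu$, and the remaining $n-16s-1$ variables are unused. Let $\sigma_a$ be the signal on wire $a$, which is $z_{t(a)}$, $1-z_{t(a)}$, or a constant. Define the linear forms
\begin{gather*}
e_g=q_g-p_g,\qquad e_a=q_a-p_a,\\
d_g=\sum_{h(a)=g}r_a-z_g-z'_g,\qquad \delta_g=\sum_{h(a)=g}v_a-z_g-z'_g .
\end{gather*}
A wire is \emph{open} if $e_a=1$. The elements of $E=\{g:e_g=1\}$ are the \emph{tokens}. Let $S$ be the set of binary vectors that satisfy the constraints in Table~\ref{tbl}. When $E=\{g\}$ or $E=\{g,g+1\}$, we call $g$ the \emph{first token}.

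\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
&Constraint&Penalty terms\\
\midrule
(C1)&$p_g\le z_g\le q_g$, \ $p_g\le z'_g\le q_g$,&$\alpha(1-\beta)$ for each inequality $\alpha\le\beta$\\
&$p_a\le v_a\le\sigma_a\le q_a$, \ $p_a\le r_a\le q_a$&\\
\midrule
(C2)&$d_g\in\{0,1\}$&$d_g(d_g-1)$\\
\midrule
(C3)&$E=\{g\}$ or $E=\{g,g+1\}$ for some $g$&$(\sum_g e_g-1)(\sum_g e_g-2)$, and\\
&&$e_ge_{g'}$ for $g'\notin\{g-1,g,g+1\}$\\
\midrule
(C4)&if $a$ is open, then $E\subseteq I_a$&$e_ae_g$ for $g\notin I_a$\\
\midrule
(C5)&if $\mu=0$, then $E\subseteq\{0,\dots,s/2\}$&$(1-\mu)e_g$ for $s/2<g<s$\\
&if $\mu=1$, then $E\subseteq\{s/2,\dots,s\}$&$\mu e_g$ for $0<g<s/2$\\
\midrule
(C6)&the unused variables are $0$&their sum\\
\bottomrule
\end{tabular}
\caption{The constraints that define $S$, and their penalties.}\label{tbl}
\end{table}

If (C1) holds, then all $e_g$ and $e_a$ are binary, so the penalty terms of (C2)--(C6) are nonnegative, and they vanish exactly when these constraints hold. Add all the penalty terms, giving those of (C1) a sufficiently large weight $n^{O(1)}$. The result is an integer quadratic polynomial $P$ that is $0$ on $S$ and at least $1$ elsewhere.

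\paragraph{The objective.}
For each value of $\mu$, there are $s+1$ possible token sets. Let $\pi\in\{0,\dots,s\}$ be the position of $E$ in the appropriate list:
\begin{align*}
\mu=0:&\quad \{0\},\ \{0,1\},\ \{1\},\ \dots,\ \{s/2\};\\
\mu=1:&\quad \{s/2\},\ \{s/2,s/2+1\},\ \dots,\ \{s-1,0\},\ \{0\}.
\end{align*}
On $S$, the function $\pi$ agrees with a quadratic polynomial with integer coefficients of size $O(s)$. Indeed, we can fit the cases with one token by a combination of the $e_g$, $\mu e_0$ and $\mu e_{s/2}$, and then fit those with two tokens using the products $e_ge_{g+1}$. We denote this polynomial by $\pi$ as well.

Let $U_j$ be the number whose binary digits are the variables $z_g$ of the register of segment $j$. Put
\begin{align*}
V&=(1-\mu)\,U_{3J/4}+\mu\,U_{J/4},\\
H&=\sum_{a\text{ not constant}}\big(2e_{t(a)}-e_{h(a)}\big)(p_a+v_a-q_a),\\
G&=\sum_a(r_a-v_a)^2+\sum_g\Big(\delta_g(\delta_g-1)+(z_g-z'_g)^2\Big),
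\end{align*}
and define
\begin{equation}\label{eq:f}
f=\Lambda P-n^2\big((s+1)V+\pi\big)+nH+G .
\end{equation}
Here $\Lambda=2^{O(m)}$ is an integer so large that every vector in $S$ is better than every vector outside $S$. On $S$ we have $0\le G\le10s$, $|H|\le 6s$ and $0\le\pi\le s$. Since $n>16s$, it follows that $f$ orders $S$ lexicographically by $(-V,-\pi,H,G)$. We regard $V$ as the value of the counter.

Call a gate \emph{settled} if it is not a token and none of its input wires is open. For a settled gate, (C1) and (C2) imply that the four variables of each input wire $a$ equal $\sigma_a$, and that $z_g=z'_g=p_g=q_g$ is the majority of the three signals.

\begin{lem}\label{lem:structure}
\textup{(a)} Let $\vx\in S$ have its first token in segment $j$. Then all gates in segments $j+2,\dots,j+J-1$ are settled, and there is a residue $u$ with
\[ U_{j+i}\equiv u+i\pmod{2^m}\qquad(i=2,\dots,J-1). \]
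The number $V(\vx)$ is one of these $J-2$ register values.

\textup{(b)} $|S|\le 2^{O(m)}$.

\textup{(c)} Some $\vx^0\in S$ has $V(\vx^0)=2^{m-1}$.
\end{lem}
\begin{proof}
(a) A gate that is not settled is a token, or has an input wire whose arc contains the first token. Every arc lies in the segment where it ends and the preceding one. In both cases, the gate therefore lies in segment $j$ or $j+1$. In the other segments the circuit is evaluated correctly, which gives the congruences. By (C5) and $J\ge8$, the register read by $V$ is not in segment $j$ or $j+1$.

(b) Every gate lies in $O(m)$ arcs, since these arcs end in at most two headers and two layers. Specify $E$, $\mu$, the four variables of each token, and the variables of the wires whose arcs contain the first token $g_0$. There are $2^{O(m)}$ possibilities, and we claim that they determine $\vx$. Go through the gates $g=g_0+1,g_0+2,\dots$ in order. An unspecified wire entering $g$ is not open, and it is constant or comes from a gate already visited. Hence its variables are determined. If $g\notin E$, then $z_g=z'_g=p_g=q_g$ is the majority of the three $r_a$.

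(c) Evaluate each segment $j=0,\dots,J-1$ on the register value $u+j$, and set all its variables as for settled gates. Then set $p_a=v_a=0$ and $q_a=1$ on the wires entering the register of segment $0$. Their arcs contain gate $0$. Finally, set $p_g=0$ and $q_g=1$ for $g=0$, and set $\mu$ and the unused variables to $0$. This vector is in $S$, and $V\equiv u+3J/4$, where $u$ is arbitrary.
\end{proof}

The next lemma applies to all of $S$, because a general neighborhood may lead to vectors that single flips would never reach.

\begin{lem}\label{lem:progress}
No $\vx\in S$ with $V(\vx)<2^m-J/2$ is a $1$-flip local minimum of $f$.
\end{lem}
\begin{proof}
Let $g$ be the first token. In each case below we assume that the earlier cases do not apply, and we give an improving flip that stays in $S$. The flips in cases 1--5 do not change $\pi$, and by Lemma~\ref{lem:structure}(a) they do not change $V$.
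\begin{enumerate}
\item \emph{Some wire $a$ leaving $g$ has $(p_a,v_a,q_a)\ne(0,0,1)$.} Lower $p_a$ if it is $1$; otherwise lower $v_a$ if it is $1$; otherwise raise $q_a$. This preserves (C1), and (C4) holds because $E\subseteq\{g,g+1\}\subseteq I_a$. Since $2e_g-e_{h(a)}\ge1$, the value of $H$ decreases.

In the remaining cases, flips of $z_g$ and $z'_g$ are restricted only by (C2). They affect only the summand of $G$ indexed by $g$.

\item \emph{Some wire $a$ entering $g$ has $v_a<\sigma_a$.} This wire is open. Since $g+1\notin I_a$, we have $E=\{g\}$, and so $2e_{t(a)}-e_{h(a)}=-1$. Raising $v_a$ decreases $H$.

\item \emph{Some wire $a$ entering $g$ has $r_a\ne v_a$.} Every such wire is open. If one of these $r_a$ can be flipped without violating (C2), that flip decreases $G$. Otherwise there are two possibilities. In the first, $d_g=1$ and all these $r_a$ are $0$. Then $\delta_g\ge2$, so one of $z_g,z'_g$ is $0$, and we raise it. In the second, $d_g=0$ and all these $r_a$ are $1$. Then $\delta_g\le-1$, so one of $z_g,z'_g$ is $1$, and we lower it. Either flip preserves (C2), decreases $\delta_g(\delta_g-1)$ by at least $2$, and increases $(z_g-z'_g)^2$ by at most $1$.

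\item \emph{Some wire $a$ entering $g$ is open.} Now $r_a=v_a=\sigma_a$, and $E=\{g\}$ as in case 2. Raise $p_a$ if $\sigma_a=1$, and lower $q_a$ if $\sigma_a=0$. This decreases $H$.

\item \emph{$z_g\ne z'_g$.} Now $\delta_g=d_g$. Make both variables $1$ if $d_g=1$, and both $0$ if $d_g=0$. Then $d_g$ stays in $\{0,1\}$, and $G$ decreases by $1$.

\item \emph{$\pi<s$.} If $E=\{g,g+1\}$, then, as $z_g=z'_g$, a flip of $p_g$ or $q_g$ removes $g$ from $E$. If $E=\{g\}$, a flip of $p_{g+1}$ or $q_{g+1}$ adds $g+1$ to $E$. The latter preserves (C4), because the arc of every open wire contains $g$ and does not end there. In both cases $\pi$ increases and $V$ is unchanged.

\item \emph{$\pi=s$.} The only token is the first gate of segment $j$, where $j\in\{0,J/2\}$, and $\mu$ can be flipped. This changes $V$ from $U_{j+J/4}$ to $U_{j+3J/4}$. By Lemma~\ref{lem:structure}(a) and the hypothesis, $V$ increases by $J/2$.\qedhere
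\end{enumerate}
\end{proof}

\begin{lem}\label{lem:dist}
The wires entering layers $1,\dots,L$ can be chosen so that
\[ \dist(\vx,\vx')=n/2\pm O(\sqrt{mn}) \]
for all $\vx,\vx'\in S$ with $2J\le|V(\vx)-V(\vx')|\le2^{m-1}$.
\end{lem}
\begin{proof}
Independently for all these wires in all segments, choose $t(a)$ uniformly from the previous layer, and negate the wire with probability $1/2$. Define the \emph{agreement} of two bits to be $1$ if they are equal and $-1$ otherwise. The agreements of the coordinates of $\vx$ and $\vx'$ sum to $n-2\dist(\vx,\vx')$.

Call the pair $(j,u)$ of Lemma~\ref{lem:structure}(a) the \emph{profile} of $\vx$. The profiles of $\vx$ and $\vx'$ specify the registers of at least $J-4$ common segments. These register values are at cyclic distance less than $J$ from $V(\vx)$ and $V(\vx')$, respectively. Hence each common segment is evaluated on two different inputs. Only $O(Jm+n/J)=O(\sqrt{mn})$ variables lie outside layers $1,\dots,L$ of the common segments, and we may ignore them.

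There are at most $(J2^m)^2\le16^m$ pairs of profiles. Fix a pair that gives different inputs to each common segment, and let $Z$ be the sum of the agreements of the variables in layers $1,\dots,L$ of these segments. It suffices to show that $|Z|=O(\sqrt{mn})$ except with probability less than $16^{-m}$. We use the usual martingale argument for a contracting Markov chain.

In one segment, let $\rho_i$ be the average agreement of the outputs of layer $i$. By \eqref{eq:code}, $|\rho_0|\le1/2$. Condition on layers $0,\dots,i-1$ and write $\rho=\rho_{i-1}$. The gates of layer $i$ are then independent. The three signals entering one of them have independent agreements with mean $\rho$. Because of the random negations, their values in the first evaluation are uniform and independent of these agreements. In $\pm1$ notation, majority is $(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)/2$. The agreement of the output therefore has mean
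\[ \psi(\rho)=(3\rho+\rho^3)/4. \]
The joint law of the agreements of the $16$ variables of the gate depends only on $\rho$, and their sum has mean $\varphi(\rho)=12\rho+4\psi(\rho)$.

If $|\rho|\le1/2$, then $|\psi(\rho)|\le13/32$, and Hoeffding's inequality bounds the conditional probability of $|\rho_i|>1/2$ by $2e^{-w/228}$. So all $\rho_i$ in all common segments lie in $[-1/2,1/2]$, except with probability at most $2ne^{-w/228}<16^{-m}/2$. At this cost, we may replace the process by the one in which the agreements in layer $i$ are generated with the parameter $\bar\rho_{i-1}$, where $\bar\rho$ is the point of $[-1/2,1/2]$ nearest to $\rho$.

In the modified process, let $wF_\ell(\rho)$ be the expected total agreement of the $\ell$ layers that follow a layer with average agreement $\rho\in[-1,1]$. Then $F_0=0$ and
\[ F_{\ell+1}(\rho)=\varphi(\bar\rho)+\mathbb E\,F_\ell(\rho'), \]
where $\rho'$ is the average of $w$ independent signs with mean $\psi(\bar\rho)$. By induction, each $F_\ell$ is odd. On $[-1/2,1/2]$, the functions $\psi$ and $\varphi$ have Lipschitz constants at most $15/16$ and $16$. Under the monotone coupling, the expected absolute difference of two such averages equals the absolute difference of their means. Consequently
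\[ \operatorname{Lip}(F_{\ell+1})\le16+\tfrac{15}{16}\operatorname{Lip}(F_\ell), \]
and so $\operatorname{Lip}(F_\ell)\le256$ for all $\ell$. As $F_L(0)=0$, this gives $|\mathbb EZ|\le128wJ=O(\sqrt{mn})$.

Now reveal the gates one at a time, in order. Changing the outcome at one gate changes its own contribution by at most $32$. It changes the average agreement of its layer by at most $2/w$, and hence the expected contribution of the later layers by at most $512$. The Doob martingale of $Z$ thus has at most $n$ increments, each bounded by $544$. By Azuma's inequality, $|Z-\mathbb EZ|\le C\sqrt{mn}$ except with probability less than $16^{-m}/2$, for a sufficiently large constant $C$.
\end{proof}

\begin{thm}\label{thm:one}
There is a constant $c>0$ with the following property. For every neighborhood $N$ of size at most $D$ on $\{0,1\}^n$, there are a quadratic function with $O(n)$-bit integer coefficients and an initial vector from which every $N$-descent to a $1$-flip local minimum has at least $(2^n/D)^c/n$ steps.
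\end{thm}
\begin{proof}
For an admissible $m$, fix a circuit as in Lemma~\ref{lem:dist}, and call the pairs considered in that lemma \emph{far}. Let $\gamma$ be a uniformly random symmetry of the cube, that is, a random permutation of the coordinates followed by complementing a random subset of them. If $\dist(\vx,\vx')=d$, then, given $\gamma\vx$, the vector $\gamma\vx'$ is uniform among the vectors at distance $d$ from it. Hence
\[ \Pr[\gamma\vx'\in N(\gamma\vx)]\le D\Big/\binom nd . \]
The entropy bound gives $\binom nd\ge 2^{n-4(d-n/2)^2/n}/(n+1)$, which is $2^{n-O(m)}$ for a far pair. By Lemma~\ref{lem:structure}(b), the probability that $\gamma\vx'\in N(\gamma\vx)$ for some far pair is at most $D2^{Bm-n}$, where $B$ is a constant. We may assume $B\ge1/\varepsilon_0$.

Put $\lambda=\log(2^n/D)$, $m=\lfloor\lambda/(2B)\rfloor$ and $c=1/(10B)$. If $m<4\log n$, then $\lambda\le10B\log n$. The claimed bound is then at most $1$, and any initial vector that is not a local minimum will do.

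Otherwise $m$ is admissible, and the probability above is at most $2^{-\lambda/2}\le1/2$. Fix $\gamma$ such that $N$ connects the image of no far pair. Take the function $f\circ\gamma^{-1}$, with $f$ as in \eqref{eq:f}, and the initial vector $\gamma\vx^0$, with $\vx^0$ as in Lemma~\ref{lem:structure}(c). Apply $\gamma^{-1}$ to any $N$-descent from this vector. The resulting sequence stays in $S$. Along it, $V$ starts at $2^{m-1}$, never decreases, and stays below $2^m$. No step is a far pair, so every step increases $V$ by less than $2J$. By Lemma~\ref{lem:progress}, reaching a $1$-flip local minimum takes at least
\[ \frac{2^{m-1}-J/2}{2J}\ \ge\ \frac{2^m}{8n}\ \ge\ \frac{2^{c\lambda}}{n} \]
steps.
\end{proof}

\section{The sharp exponent for $k$-flip local minima}\label{sec:k}

The constant $c$ above is small, because each signal is stored in several variables. If $k$ variables may change together, all but a fraction $O(1/k)+o(1)$ of the variables can store different information. We use them to hold the residues of a counter modulo random primes, in the manner of Karp--Rabin fingerprints \cite{KR}.

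Assume for now that $n$ and $k$ exceed a sufficiently large constant and that $k\le\sqrt n$. The notation of Section~\ref{sec:one} is no longer in use. Put
\[ b=\lfloor k/4\rfloor,\qquad\beta=2^b,\qquad J=\big\lceil\sqrt{n\log n}/b\big\rceil,\qquad\ell=bJ. \]
There are $r$ groups of variables. Group $i\in\{1,\dots,r\}$ consists of
\begin{itemize}
\item the $\ell$ bits of a number $X_i$, which we view as $J$ digits in base $\beta$;
\item \emph{token} variables $y_{ij\sigma\kappa}$, for $0\le j<J$ and $\sigma,\kappa\in\{0,1\}$;
\item two \emph{overflow} variables $o_{i0}$ and $o_{i1}$.
\end{itemize}
In addition there are \emph{quotient} variables, $\lceil n/b\rceil$ of weight $b$ and $b$ of weight $1$. Their weighted sum is denoted by $q(\vx)$. We take $r$ as large as possible with at most $n$ variables in total. Any remaining variables do not appear in the objective. Then
\begin{equation}\label{eq:waste}
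n-r\ell=O\big(n/k+\sqrt{n\log n}\big),\qquad \ell+r\log n=O\big(\sqrt{n\log n}\big).
\end{equation}

Write $Y_i=\sum_{j,\sigma,\kappa}y_{ij\sigma\kappa}$. A vector is \emph{valid} if all the affine functions
\[ L_0=\sum_{i=1}^r Y_i-1,\qquad L_i=o_{i0}+o_{i1}+Y_i-1\quad(i=1,\dots,r) \]
vanish. A valid vector has exactly one token variable equal to $1$, and we say that the token is at $(i,j,\sigma,\kappa)$. Both overflow variables of that group are $0$, and every other group has exactly one overflow variable equal to $1$.

Independently for each $i$, choose a uniformly random prime $P_i\in(2^{\ell-1},2^\ell)$ and a uniformly random residue $B_i$ modulo $P_i$. Put $C_{i\sigma}=1+\sigma(2^\ell-P_i)<2^\ell$, and define
\[ R_i(\vx)=X_i+2^\ell o_{i1}+\sum_{j,\sigma,\kappa}\beta^j\big(\lfloor C_{i\sigma}/\beta^j\rfloor+\kappa\big)\,y_{ij\sigma\kappa}+\sum_{i'<i}Y_{i'}. \]
The token visits the groups in turn and increments each one modulo its prime. The two sums record what remains to be added to group $i$ in the current round.

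Suppose that the primes are distinct, and let $M$ be their product. By \eqref{eq:waste}, $M>2^{r(\ell-1)}\ge2^{n/2}$. Applying the Chinese remainder theorem to each coefficient, we obtain an affine function $A$ of the variables in the groups, with coefficients in $\{0,\dots,M-1\}$, such that $A\equiv R_i-B_i\pmod{P_i}$ for all $i$. Note that $0\le A<nM$. Define the \emph{time} and the \emph{position} by
\[ t=A-Mq,\qquad \pi=\sum_{i,j,\sigma,\kappa}\big((i-1)J+j\big)\,y_{ij\sigma\kappa}. \]
For an integer $T$ with $1\le T\le2^{n/2-1}$, to be chosen below, the objective is
\begin{equation}\label{eq:square}
f=\Phi^2,\qquad\Phi=rJ(t-T)+\pi+\Lambda\sum_{i=0}^r(n+1)^iL_i .
\end{equation}
Since $|L_i|\le n$, the last sum vanishes only at valid vectors. We choose the integer $\Lambda=2^{O(n)}$ so that $|\Phi|>rJT$ at all other vectors.

\begin{thm}\label{thm:k}
There is a constant $C$ with the following property. For every $k\ge1$ and every neighborhood $N$ of size at most $D$ on $\{0,1\}^n$, there are an affine function $\Phi$ with $O(n)$-bit integer coefficients and an initial vector from which every $N$-descent to a $k$-flip local minimum of $\Phi^2$ has at least
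\[ \sqrt{2^n/D}\cdot2^{-C(n/k+\sqrt{n\log n})} \]
steps.
\end{thm}
\begin{proof}
A $k$-flip local minimum is also a local minimum for every smaller $k$, so we may assume $k\le\sqrt n$. If $n$ or $k$ is bounded, the claimed bound is at most $1$ for large $C$. We may therefore use the construction \eqref{eq:square}.

\emph{The initial vector.} Place the token at $(1,0,0,0)$, set $o_{i0}=1$ for $i>1$, and let $X_i=(B_i-1)\bmod P_i$. Then $R_i\equiv B_i\pmod{P_i}$ for every $i$, so $M$ divides $A$. Set the quotient variables so that $q=A/M$. At this vector $t=\pi=0$ and $\Phi=-rJT$. Every vector that is at least as good is valid, and, since $0\le\pi<rJ$, it satisfies $0\le t\le2T$.

\emph{There is no early local minimum.} Let $\vx$ be valid, with $0\le t<T$ and the token at $(i,j,\sigma,\kappa)$. Let $\xi$ and $\eta$ be the digits of weight $\beta^j$ in $X_i$ and $C_{i\sigma}$. Write $\xi+\eta+\kappa=\xi'+\beta\kappa'$, with $0\le\xi'<\beta$ and $\kappa'\in\{0,1\}$. Replace the digit $\xi$ by $\xi'$, and move the token as follows.
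\begin{enumerate}
\item If $j<J-1$, move it to $(i,j+1,\sigma,\kappa')$. This leaves $R_1,\dots,R_r$ unchanged.
\item If $j=J-1$ and $i<r$, set $o_{i\kappa'}=1$. Clear the variable $o_{i+1,\sigma'}$ that equals $1$, and move the token to $(i+1,0,\sigma',0)$. Then $R_{i+1}$ changes by $C_{i+1,\sigma'}-2^\ell\sigma'-1=-\sigma'P_{i+1}$, and the other $R_{i'}$ are unchanged.
\item If $j=J-1$ and $i=r$, do the same with group $1$ in place of group $i+1$. Then $R_1$ changes by $1-\sigma'P_1$, and each of $R_2,\dots,R_r$ increases by $1$.
\end{enumerate}
The new vector is valid. Its value $A'$ of $A$ satisfies $A'\equiv t'\pmod M$, where $t'=t$ in the first two cases and $t'=t+1$ in the third. Since $0\le t\le t'<M$, we have $q=\lfloor A/M\rfloor$, and changing the quotient to $q'=\lfloor A'/M\rfloor\in[0,n)$ makes the time equal to $t'$.

At most $b+4$ variables have been flipped so far, so $|q'-q|\le b+4$. We represent $q'$ by $\lfloor q'/b\rfloor$ variables of weight $b$ and $q'\bmod b$ variables of weight $1$. This requires at most $3$ flips of the former and $b$ flips of the latter. In total we have flipped at most $2b+7\le k$ variables, and the negative integer $\Phi$ has increased by exactly $1$. Hence $\vx$ is not a $k$-flip local minimum.

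\emph{There is no long jump.} Call $(\vx,\vx',\tau,\tau')$ a \emph{jump} if $\vx$ and $\vx'\in N(\vx)$ are valid, $\tau,\tau'\in\{0,\dots,2T\}$ satisfy $\tau'-\tau>2^{\ell+1}$, and
\begin{equation}\label{eq:cong}
R_i(\vx)\equiv\tau+B_i,\qquad R_i(\vx')\equiv\tau'+B_i\pmod{P_i}
\end{equation}
for all $i$. Only \eqref{eq:cong} depends on the random choices, and it makes sense whether or not the primes are distinct.

Fix a quadruple that satisfies the other conditions. At least $r-2$ groups hold the token in neither $\vx$ nor $\vx'$. For such a group, $R_i(\vx)$ and $R_i(\vx')$ lie in $[0,2^{\ell+1}]$ and do not depend on the random choices. By \eqref{eq:cong}, $P_i$ must divide
\[ \tau'-\tau-R_i(\vx')+R_i(\vx). \]
This is a positive integer not exceeding $2^n$, so it has at most $n$ prime divisors. By the prime number theorem, $P_i$ is chosen from at least $2^\ell/n$ primes. Given $P_i$, at most one value of $B_i$ satisfies \eqref{eq:cong}. Thus \eqref{eq:cong} holds for this group with probability at most $2n^24^{-\ell}$, independently of the other groups. By \eqref{eq:waste}, the expected number of jumps is at most
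\[ 2^nD\,(3T)^2\,\big(2n^24^{-\ell}\big)^{r-2}\le DT^2\,2^{\Delta-n}, \]
where $0\le\Delta=O(n/k+\sqrt{n\log n})$ depends only on $n$ and $k$.

Choose $T=\big\lfloor\frac12\sqrt{2^{n-\Delta}/D}\big\rfloor$. If $T=0$, the claimed bound is again at most $1$ for large $C$. Otherwise, a jump exists with probability at most $1/4$, and two of the primes coincide with probability at most $r^2n2^{-\ell}\le1/4$. Fix an outcome in which neither happens. Every vector $\vx$ satisfies $R_i(\vx)\equiv t(\vx)+B_i\pmod{P_i}$, so each step of an $N$-descent from the initial vector increases $t$ by at most $2^{\ell+1}$. The descent starts with $t=0$ and cannot reach a $k$-flip local minimum while $t<T$. It therefore needs at least $T/2^{\ell+1}$ steps, which proves the theorem.
\end{proof}

In both lower bounds, the random instance is chosen using only $n$, $D$ and $k$. It is hard for any given neighborhood of size at most $D$ with probability at least $1/2$.

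\section{A matching upper bound}\label{sec:upper}

Aldous \cite{Aldous} observed that random sampling followed by descent finds a local minimum with about $2^{n/2}$ function evaluations. Quadratic functions induce so few orderings of the cube that the samples can be built into one neighborhood that works for all of them. Below, \emph{steepest descent} moves to a best neighbor as long as this is an improvement, breaking ties lexicographically.

\begin{thm}\label{thm:upper}
For every neighborhood $N$ and every integer $D$ with $1\le D\le2^n$, one can add at most $D$ vectors to each set $N(\vx)$ so that steepest descent stops after $O(n^3\sqrt{2^n/D})$ steps, for every quadratic function and every initial vector.
\end{thm}
\begin{proof}
Add $D$ independent uniformly random vectors to each $N(\vx)$, and put $K=\sqrt{2^n/D}\ge1$. Fix $f$ and an initial vector. Define the \emph{rank} of $\vx$ as the number of vectors $\vy$ with $f(\vy)<f(\vx)$. Every step decreases the rank, so fewer than $K$ steps remain once the rank is below $K$.

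Suppose that the search arrives at a vector of rank $\rho\ge K$. It has not visited this vector before, so the added neighbors are independent of the run so far. At least $\rho/2$ vectors have rank less than $\rho/2$. Hence the next step at least halves the rank with probability at least
\[ 1-e^{-D\rho/2^{n+1}}\ \ge\ 1-e^{-1/(2K)}\ \ge\ \frac1{4K}. \]
The rank can be halved in this way at most $n$ times. By the Chernoff bound, for $C\ge8$, the probability that the search visits more than $\lceil Cn^3K\rceil$ vectors of rank at least $K$ is at most $e^{-Cn^3/32}$.

The run depends on $f$ only through the signs of the differences $f(\vx)-f(\vy)$. These are at most $4^n$ linear forms in the at most $n^2$ nonconstant coefficients of the multilinear form of $f$. They therefore have at most $(2\cdot4^n+1)^{n^2}=2^{O(n^3)}$ sign patterns. For large $C$, a union bound over the sign patterns and the initial vectors completes the proof.
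\end{proof}

To combine the three theorems, let $T_k(n,D)$ be the least $T$ for which some neighborhood $N$ of size at most $D$ has the following property: for every instance of \eqref{eq:qubo} and every initial vector, some $N$-descent reaches a $k$-flip local minimum within $T$ steps. Applying Theorem~\ref{thm:upper} to the $k$-flip neighborhood, with $\lfloor D/2\rfloor$ added vectors, gives the upper bound below.

\begin{cor}
If $2\sum_{i=1}^k\binom ni\le D\le2^n$, then
\[ \max\left\{\frac1n\Big(\frac{2^n}{D}\Big)^{c},\ \ 2^{-C(n/k+\sqrt{n\log n})}\sqrt{\frac{2^n}{D}}\right\}\ \le\ T_k(n,D)\ \le\ O\left(n^3\sqrt{\frac{2^n}{D}}\right). \]
In particular, in this range $T_k(n,D)$ is polynomially bounded if and only if $2^n/D$ is. Moreover, if $0<\delta<1$ is fixed, $k\to\infty$ and $k=o(n)$, then
\[ T_k(n,2^{\delta n})=2^{(1-\delta)n/2+o(n)}. \]
\end{cor}

For $k=1$, these bounds determine $\log T_1(n,D)$ up to a constant factor and an additive $O(\log n)$. We do not know whether the exponent $c$ in Theorem~\ref{thm:one} can be raised to $1/2$ at the cost of a factor $2^{o(n)}$.

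\end{document}
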